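\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\inte}{int}

\title{\textbf{On the continuity of flows with bounded priors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It has been proposed that the optimal velocity field of flow matching is discontinuous when prior and target differ in topology, and that a prior of matching topology could repair it. For a Gaussian prior the field is in fact analytic before the final time. We ask what happens when the prior is bounded, as it must be on a closed manifold. For smooth compact domains in Euclidean space, we prove that continuity at all intermediate times forces \emph{both supports to be convex}. Even a prior equal to the target therefore fails. This holds for every strictly increasing loss of the error norm, and for minibatch optimal transport at every batch size. On any closed Riemannian manifold, with a positive continuous prior density and an absolutely continuous target, the geodesic flow matching field is continuous if and only if the target has full support. On spheres and on SO(3) with the uniform prior, we determine the discontinuity set exactly. It is a copy of the medial axis of the data, and has the homotopy type of their complement.
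\end{abstract}

\section{Introduction}

Flow matching \cite{lipman,liu} trains a generative ODE by regression. One draws $X_0$ from a prior $p_0$ and $X_1$ from a target $p_1$, joins them by a segment $X_t$ (on a manifold, a minimizing geodesic \cite{chen}), and minimizes
\begin{equation}\label{eq:loss}
\mathbb{E}\,\ell\big(|v(X_t,t)-\dot X_t|\big),
\end{equation}
usually with $\ell(s)=s^2$ and independent endpoints. We write $v^*$ for the minimizer in this standard case.

Sha \cite{sha} proposed that a topological mismatch between $p_0$ and $p_1$ makes the minimizer jump at intermediate times. That paper suggests that the effect does not depend on the loss, that it extends to manifolds, and that a prior with the topology of the target could remove it. Its own example, however, has no jump. For $p_0=\mathcal N(0,\sigma_0^2I)$ and an equal mixture of $\mathcal N(\pm\mu,\sigma_1^2I)$, Bayes' rule gives
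\begin{equation}\label{eq:tanh}
v^*(x,t)=\frac{\dot s_t}{s_t}\,x+\frac{(1-t)\sigma_0^2}{s_t^2}\tanh\Big(\frac{t\,\mu\cdot x}{s_t^2}\Big)\mu,
\qquad s_t^2=(1-t)^2\sigma_0^2+t^2\sigma_1^2 .
\end{equation}
This field is analytic, so Theorem 1 of \cite{sha} does not hold as stated. Gaussian tails give every mode positive posterior weight everywhere. A bounded prior does not, which leads to our question: \textbf{if the prior is bounded, which shapes of prior and target allow a continuous optimal field, and does matching their topology help?}

\subsection{The Convexity Obstruction}

Matching does not help. For smooth domains, a nonconvex support at either end forces a discontinuity, whatever is chosen at the other end (Theorem 1 and Corollary 1). The main difficulty is that the prior may itself have dents, holes and several components, which can interlock with those of the target. We show that continuity keeps certain training paths on the edge of the support for all time, and that nonconvexity makes this impossible.

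On a closed manifold, leaving any open region empty is enough for an absolutely continuous target to produce a discontinuity (Theorem 2). For round geometries we locate all the discontinuities (Theorem 3).

\subsection{Joint vs.\ Spatial Continuity}

Neural networks are jointly continuous in $(x,t)$, and this is the continuity we study. We consider only times $0<t<1$ and only the support of the training distribution, and we allow changes on null sets. Our discontinuities therefore come neither from the factor $1/(1-t)$ nor from a poor choice of the field where the loss leaves it undetermined. In Theorem 3 we also prove discontinuity in $x$ at fixed $t$, which is the notion used in \cite{sha}.

\section{Theoretical Analysis}

\subsection{Problem Setup}

Let $M$ be $\R^d$ or a closed connected smooth Riemannian manifold of dimension $d\ge2$. The supports $A$ of $p_0$ and $B$ of $p_1$ are compact. On a closed manifold we assume that $p_0$ has a positive continuous density, so $A=M$.

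We allow any law of $(X_0,X_1)$ that is absolutely continuous with respect to $p_0\otimes p_1$ and has support $A\times B$. The time $t$ is uniform and independent of the endpoints. An \emph{optimal field} is a measurable minimizer of \eqref{eq:loss} for such a coupling and some strictly increasing $\ell:[0,\infty)\to[0,\infty)$.

A \emph{training path} is a minimizing geodesic $\gamma:[0,1]\to M$ from $A$ to $B$. The support $\Sigma\subset M\times(0,1)$ of the law of $(X_t,t)$ is the union of the graphs of the training paths. (On a manifold, approximate $\gamma$ by $\gamma|_{[\epsilon,1]}$, whose endpoints are not cut points of each other.) For $P=(x,t)\in\Sigma$, put
\[
V(P)=\{\dot\gamma(t):\gamma\text{ is a training path with }\gamma(t)=x\}.
\]
The set-valued maps $V$ and $\conv V$ are bounded and have closed graphs.

We call $v$ \emph{continuous at $P\in\Sigma$ with value $w$} if, for every $\epsilon>0$, we have $|v-w|\le\epsilon$ almost everywhere on some neighborhood of $P$. Here vectors are compared in a chart, and null sets refer to the law of $(X_t,t)$. The \emph{discontinuity set} $\D\subset\Sigma$ consists of the points where no such $w$ exists. It is empty exactly when $v$ agrees almost everywhere with a continuous field on $\Sigma$.

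\medskip
\noindent\textbf{Lemma 1 (Constraints Common to All Losses).} Let $v$ be an optimal field and $P\in\Sigma$.
\begin{enumerate}
\item[(a)] If $v$ is continuous at $P$ with value $w$, then $w\in\conv V(P)$, and $\dist(w,\conv V(Q))\to0$ as $Q\to P$ in $\Sigma$.
\item[(b)] If $V(P)=\{u\}$, then $v$ is continuous at $P$ with value $u$.
\item[(c)] If $F\le0$ on $\Sigma$ near $P$, $F(P)=0$, and $F$ is differentiable at $P$, then $dF_P(u,1)=0$ for all $u\in\conv V(P)$.
\end{enumerate}

\begin{proof}
Projecting an outside point onto a closed convex set brings it strictly closer to every point of the set. Hence $v\in\conv V$ almost everywhere, and the closed graph gives (b). If $|v-w|\le\epsilon$ almost everywhere on an open set $N$, then each $Q\in N\cap\Sigma$ is a limit of points at which both this bound and $v\in\conv V$ hold. So $\dist(w,\conv V(Q))\le\epsilon$, which gives (a). For (c), note that $F$ has an interior local maximum at $P$ along every training path through $P$.
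\end{proof}

For the standard field, let $k(x,t,b)$ be the density of $X_t$ given $X_1=b$, when it exists. Then
\begin{equation}\label{eq:ratio}
v^*(x,t)=\frac1{1-t}\,\frac{\int k(x,t,b)\log_x b\;p_1(db)}{\int k(x,t,b)\,p_1(db)},
\end{equation}
where $\log_xb=b-x$ in $\R^d$. Suppose that $k$ is locally bounded and is continuous at $(x,t)$ for $p_1$-almost every $b$. By dominated convergence, $v^*$ is then continuous at $(x,t)$ whenever the denominator is positive.

\subsection{The Euclidean Case}

A \emph{$C^2$ domain} is a compact $d$-dimensional $C^2$ submanifold of $\R^d$ with boundary. It need not be connected. A compact set has \emph{positive reach} \cite{federer} if all points sufficiently close to it have a unique nearest point in it. Finite sets and compact $C^2$ submanifolds of any dimension, with or without boundary, have positive reach.

\medskip
\noindent\textbf{Theorem 1 (Nonconvexity Forces a Discontinuity).} Let $A\subset\R^d$ be a $C^2$ domain and let $B$ be compact and not convex. Every optimal field has $\D\ne\emptyset$ in each of the following cases:
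\begin{enumerate}
\item[(a)] $B$ is disconnected;
\item[(b)] $B$ has positive reach;
\item[(c)] $A$ is convex;
\item[(d)] the prior is first rotated by any $R\in\mathrm{SO}(d)$ outside a closed null set depending on $A$ and $B$.
\end{enumerate}

We prepare the proof with two lemmas. Put $K=\conv A$. Translating the prior only changes coordinates, so assume $0\in\inte K$, and let $g(z)=\inf\{s>0:z\in sK\}$ be the gauge of $K$. A point of $\partial K$ is a convex combination, with positive weights, of points of $A$. Every supporting hyperplane there is tangent to $\partial A$ at those points, so it is unique. Hence $g$ is $C^1$ away from $0$.

We use the coordinates
\begin{equation}\label{eq:coords}
y=x/t,\qquad r=(1-t)/t\in(0,\infty).
\end{equation}
The training path from $a$ to $b$ becomes the ray $r\mapsto(b+ra,r)$. Its \emph{slope} $a=x-t\dot\gamma$ is an affine function of its velocity. If $\D=\emptyset$, then by Lemma 1(a) the function $\bar a=x-tv$ is continuous on $\Sigma$, and $\bar a(P)$ is a convex combination of the slopes of the rays through $P$.

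Call a unit vector $n$ \emph{round} if $a\mapsto n\cdot a$ has a unique maximizer $a_n$ on $A$ and the second fundamental form of $\partial A$ is nondegenerate at $a_n$. Almost every $n$ is round, because the support function is differentiable almost everywhere and Sard's theorem applies to the $C^1$ Gauss map. If $n$ is round, the Gauss map is a local diffeomorphism at $a_n$, and the maximizers for nearby directions lie near $a_n$. So round directions form an open set, and every point of $\partial A$ near $a_n$ equals $a_{n'}$ for a round $n'$ near $n$. Consequently there are an open set $O\ni a_n$ and $c>0$ such that
\begin{gather}
A\cap O=K\cap O,\qquad\text{every point of $\partial K\cap O$ is extreme in $K$},\label{eq:round1}\\
n\cdot(a_n-a)\ge c\,|a_n-a|^2\quad\text{for all }a\in A.\label{eq:round2}
\end{gather}

A unit vector $n$ is a \emph{normal} of $B$ at $b_0\in B$ if $n\cdot(b-b_0)\le C|b-b_0|^2$ for some $C>0$ and all $b\in B$. It is a \emph{hidden normal} if it is a normal at some point that does not maximize $n\cdot b$ on $B$.

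\medskip
\noindent\textbf{Lemma 2 (Persistence on the Boundary).} If $A$ is a $C^2$ domain and $\D=\emptyset$, then no round direction is a hidden normal of $B$.

\begin{proof}
Let $n$ be round and a normal at $b_0$. Put $a_0=a_n$, $P_r=(b_0+ra_0,r)$, and
\[
I=\{r>0:\ P_r\in\partial\Sigma,\ \bar a(P_r)=a_0\}.
\]
This set is closed in $(0,\infty)$. We show that it is all of $(0,\infty)$.

\emph{Step 1: $I$ contains all small $r$.} Suppose $b+ra=b_0+ra_0+\delta n$ with $a\in A$, $b\in B$ and $\delta\ge0$. Put $e=r(a_0-a)$, so that $b-b_0=e+\delta n$. By \eqref{eq:round2},
\[
\delta+\frac cr|e|^2\le n\cdot(b-b_0)\le2C|e|^2+2C\delta^2 .
\]
For $r<c/(2C)$ and $\delta<1/(2C)$ this forces $e=0$ and $\delta=0$. So $P_r\in\partial\Sigma$, and only one ray passes through it.

\emph{Step 2: localization.} Fix $r_*\in I$ and write $P_{r_*}=(y_*,r_*)$. Let $B'$ be the intersection of $B$ with a closed ball about $b_0$, so small that $(y-b)/r\in O$ for all $b\in B'$ and all $(y,r)$ near $P_{r_*}$. Define the Lipschitz function $\rho(y)=\min_{b\in B'}g(y-b)$. We claim that
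\begin{equation}\label{eq:local}
\Sigma=\{(y,r):\rho(y)\le r\}\quad\text{near }P_{r_*}.
\end{equation}
If $g(y-b)\le r$ with $b\in B'$, then $(y-b)/r\in K\cap O\subset A$, so $(y,r)\in\Sigma$. Conversely, through any $(y,r)\in\Sigma$ there is a ray whose slope satisfies $n\cdot a\ge n\cdot\bar a(y,r)$. As $(y,r)\to P_{r_*}$ the right side tends to $n\cdot a_0$, so $a\to a_0$ by \eqref{eq:round2}. Thus $y-ra\in B'$ near $P_{r_*}$, and $\rho(y)\le r$. This proves \eqref{eq:local}. Since $P_{r_*}\in\partial\Sigma$, it follows that $\rho(y_*)=r_*$.

\emph{Step 3: the boundary is $C^1$.} Near $y_*$, the map $f(y)=\bar a(y,\rho(y))$ is continuous with values in $K$. Let $q=\nabla\rho(y)$ at a point of differentiability. From $\rho(y+z)\le\rho(y)+g(z)$ we get $q\cdot z\le1$ for all $z\in K$. Lemma 1(c), with $F=\rho(y)-r$, gives $q\cdot f(y)=1$. Hence $f(y)\in\partial K$ and $q=\nabla g(f(y))$. By Rademacher's theorem and continuity, $f$ takes all its values in $\partial K$ and the gradient of $\rho$ has a continuous version. So $\rho$ is $C^1$ near $y_*$, and $\nabla\rho\cdot f=1$.

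\emph{Step 4: continuation.} By Peano's theorem, $\dot y=f(y)$ has a solution with $y(0)=y_*$. Along it, $\rho(y(s))=r_*+s$. For small $s>0$ consider
\[
z_s=\frac{y(s)-b_0}{r_*+s}=\frac{r_*}{r_*+s}\,a_0+\frac{s}{r_*+s}\cdot\frac1s\int_0^sf(y(\sigma))\,d\sigma\ \in K\cap O.
\]
As $b_0\in B'$, we have $g(z_s)\ge\rho(y(s))/(r_*+s)=1$. So $z_s\in\partial K$, and it is extreme by \eqref{eq:round1}. The average of $f$ over $[0,s]$ must therefore equal $a_0$ for every small $s$. Thus $y(s)=y_*+sa_0$ and $f(y(s))=a_0$. By \eqref{eq:local}, $I$ contains an interval $[r_*,r_*+\epsilon)$.

It follows that $I=(0,\infty)$. If some $b_1\in B$ had $n\cdot(b_1-b_0)>0$, then $a_0-(b_1-b_0)/r$ would lie in $\inte A$ for large $r$. The rays from $b_1$ would then cover a neighborhood of $P_r$, contradicting $P_r\in\partial\Sigma$.
\end{proof}

The next lemma is a version, for sets of positive reach, of the Chern--Lashof characterization of convexity \cite{chern}. We give a direct proof.

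\medskip
\noindent\textbf{Lemma 3 (Hidden Normals Are Somewhere Dense).} Let $B$ be compact with positive reach. If a dense set $\mathcal R$ of unit vectors contains no hidden normal of $B$, then $B$ is convex.

\begin{proof}
Fix $\delta>0$ such that the nearest point map $\Pi$ is single valued, hence continuous, within distance $\delta$ of $B$. Let $h(n)=\max_{b\in B}n\cdot b$. For $s\in[0,1]$ define $T_{n,s}:B\to B$ by $T_{n,s}(b)=\Pi(b+s\delta n)$. If $b'=T_{n,s}(b)$, then $|b+s\delta n-b'|\le s\delta$, that is,
\[
|b'-b|^2\le2s\delta\;n\cdot(b'-b).
\]
So $T_{n,s}$ never lowers the height $n\cdot b$. Moreover, $T_{n,1}$ raises it unless $b$ is a fixed point, in which case $n$ is a normal at $b$.

Let $\epsilon>0$ and $n\in\mathcal R$. The gain in height under $T_{n,1}$ has a positive lower bound on the compact set $\{b\in B:n\cdot b\le h(n)-\epsilon\}$. Hence some iterate $T_{n,1}^N$ maps $B$ into $\{n\cdot b\ge h(n)-\epsilon\}$. Put $H_{n,s}=T_{n,s}^N$, and note that $H_{n,0}$ is the identity.

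Take a maximal $\epsilon$-separated subset $n_1,\dots,n_J$ of $\mathcal R$. Every unit vector is within $\epsilon$ of at least one $n_j$, and within $2\epsilon$ of at most $5^d$ of them. Let $\chi_j:S^{d-1}\to[0,1]$ be continuous, equal to $1$ within $\epsilon$ of $n_j$ and to $0$ beyond $2\epsilon$. Fix $b_*\in B$ and set
\[
G_s(n)=H_{n_J,s\chi_J(n)}\circ\cdots\circ H_{n_1,s\chi_1(n)}(b_*)\in B.
\]
In $G_1(n)$, a factor with $\chi_j(n)=1$ brings the height in direction $n$ to at least $h(n)-\epsilon-\epsilon\diam B$. At most $5^d$ later factors are nontrivial, and each lowers that height by at most $2\epsilon\diam B$. So $n\cdot G_1(n)\ge h(n)-C\epsilon$, with $C$ independent of $\epsilon$ and $n$.

Suppose $y_0\in\conv B\setminus B$, and choose $\epsilon$ and $\eta$ with $C\epsilon<\eta<\dist(y_0,B)$. Then $F_s(n)=G_s(n)+s\eta n-y_0$ is a homotopy in $\R^d\setminus\{0\}$. The map $F_0$ is constant, while $n\cdot F_1(n)>0$ for all $n$, so $F_1$ has degree one. This is a contradiction.
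\end{proof}

\begin{proof}[Proof of Theorem 1]
Suppose $\D=\emptyset$.

(a) Split $B$ into disjoint nonempty compact sets $B_1,B_2$. Choose a round $n$ for which $n\cdot b$ has a unique maximizer on $B$, say in $B_1$. At a maximizer on $B_2$, the vector $n$ is a hidden normal. This contradicts Lemma 2.

(b) Round directions are dense, so Lemmas 2 and 3 show that $B$ is convex.

(c) Here \eqref{eq:local} holds globally with $B'=B$, and Step 3 applies on all of $\R^d\setminus B$. Take $y_0\notin B$. Since $f$ is bounded and $\rho$ increases along its integral curves, $\dot y=f(y)$ has a solution from $y_0$ for all $s\ge0$. It satisfies $g(y(s)-y_0)\le s$ and $g(y(s)-b)\ge\rho(y_0)+s$ for every $b\in B$. Convexity of $g$ gives
\[
\nabla g(y(s)-b)\cdot(y_0-b)\ge\rho(y_0).
\]
Let $s\to\infty$ along a sequence with $y(s)/|y(s)|\to e$. Since $\nabla g$ is continuous and homogeneous of degree zero, $\nabla g(e)\cdot(y_0-b)\ge\rho(y_0)>0$ on $B$. Thus $y_0\notin\conv B$, and $B$ is convex.

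(d) Take $y_0\in\conv B\setminus B$ and a nearest point $b_0\in B$. The direction $n$ of $y_0-b_0$ is a hidden normal. It is round for $RA$ whenever $R^{-1}n$ is round for $A$, and this holds on an open set of full measure. For such $R$ we again contradict Lemma 2.
\end{proof}

\noindent\textbf{Corollary 1 (Matching the Topology Does Not Help).} If $A$ and $B$ are $C^2$ domains and some optimal field is continuous, then both are convex. Suppose also that both boundaries are real analytic, and that $p_0$ has a density that is continuous on $\R^d$ and positive on $\inte A$. Then $v^*$ is continuous if and only if $A$ and $B$ are convex.

\begin{proof}
Apply Theorem 1(b), then reverse time and apply it again. For the converse, a convex domain with analytic boundary is strictly convex. So each boundary point of $(1-t)A+tB$ lies on only one training path at time $t$, and Lemma 1(b) applies. The interior of this set is $(1-t)\inte A+tB$, where the denominator of \eqref{eq:ratio} is positive.
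\end{proof}

\subsection{Priors with Corners}

\noindent\textbf{Remark (Smoothness Cannot Be Dropped).} Let $A=[-1,1]^2$, with a continuous prior density on $\R^2$ that is positive inside $A$. Let $B=\{(s,s^2):1\le s\le2\}$. If the square $y-rA$ contains two points of $B$, its interior contains the open arc between them. So at every point of $\Sigma$, either $V$ is a singleton or the denominator of \eqref{eq:ratio} is positive. Thus $v^*$ is continuous although $B$ is not convex.

A topological obstruction nevertheless remains for all priors with interior, and it involves only the target.

\medskip
\noindent\textbf{Proposition 1 (No Bounded Prior Cancels a Hole).} Let $A\subset\R^d$ be compact with nonempty interior. If an optimal field has a locally Lipschitz version on $\Sigma$, then $B$ is contractible within each of its neighborhoods.

\begin{proof}
Write $\Sigma_\tau=(1-\tau)A+\tau B$ and fix $0<s<t<1$. Extend $v$ to an $L$-Lipschitz field on $\R^d\times[s,t]$, with flow $\phi$. For a trajectory $x(\tau)$, let $z$ be a nearest point of $\Sigma_\tau$. By Lemma 1(a), some $u\in V(z,\tau)$ has $(x-z)\cdot u\ge(x-z)\cdot v(z,\tau)$. Comparison with $z+hu\in\Sigma_{\tau+h}$ shows that the upper right derivative of $D(\tau)=\dist(x(\tau),\Sigma_\tau)^2$ is at most $2LD(\tau)$. By Gr\"onwall's inequality, $\phi_{\tau,t}(\Sigma_\tau)\subset\Sigma_t$.

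Fix $a\in\inte A$ and put $j_\tau(b)=(1-\tau)a+\tau b$. For small $s$ we have $j_s(\conv B)\subset\Sigma_s$, so $j_s|_B$ is null-homotopic in $\Sigma_s$. The homotopy $\phi_{\tau,t}\circ j_\tau$, for $s\le\tau\le t$, shows that $j_t|_B$ is null-homotopic in $\Sigma_t$. For $t$ near $1$, any given neighborhood of $B$ contains both $\Sigma_t$ and the straight homotopy from $j_t|_B$ to the inclusion of $B$.
\end{proof}

\subsection{The Manifold Case}

\noindent\textbf{Theorem 2 (Continuity Requires Full Support).} Let $M$ be closed. Suppose that $B$ is not contained in the cut locus of any point, as is automatic when $p_1$ is absolutely continuous. Then every optimal field has a discontinuity over each component of $M\setminus B$. If $p_1$ is absolutely continuous, then $v^*$ is continuous if and only if $B=M$.

\begin{proof}
Let $c_b(\theta)$ be the cut time of the geodesic leaving $b$ in the unit direction $\theta$. It is jointly continuous and bounded below by the injectivity radius. We use the theorem that on a closed manifold $c_b$ is Lipschitz on the unit sphere of $T_bM$, with a constant independent of $b$ \cite{itoh,li,figalli}.

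For $x=\exp_b(s\theta)$ with $0\le s\le c_b(\theta)$, put $g_b(x)=s/c_b(\theta)$. This function is continuous in $(x,b)$ and equals $1$ exactly on the cut locus of $b$. A training path to $b$ passes through $(x,t)$ exactly when $g_b(x)\le1-t$. Hence
\[
\Sigma=\{(x,t):\rho(x)\le1-t\},\qquad\rho=\min_{b\in B}g_b .
\]
The function $\rho$ vanishes exactly on $B$. By the hypothesis and the symmetry of the cut relation, $\max\rho<1$. For $\beta<1$, the map $\log_bx$ is smooth near the compact set $\{(x,b):g_b(x)\le\beta\}$. The cited theorem therefore shows that $\rho$ is Lipschitz.

On a component of $M\setminus B$, the function $\rho$ attains its maximum at some point $x_*$. Suppose that $v$ is continuous at $(x_*,1-\rho(x_*))$ with value $w$, and work in a chart. At each nearby point $x$ of differentiability, Lemma 1(c) gives $d\rho_x(u)=-1$ for all $u\in\conv V(x,1-\rho(x))$. By Lemma 1(a) and the Lipschitz bound, $d\rho_x(w)\le-\frac12$ for Lebesgue almost every $x$ near $x_*$. Integrating along almost every parallel segment and passing to the limit gives $\rho(x_*-sw)\ge\rho(x_*)+s/2$ for small $s>0$. This contradicts maximality.

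Now let $p_1$ be absolutely continuous with $B=M$. With $\Phi(x)=\exp_b(\log_bx/(1-t))$, a change of variables gives
\begin{equation}\label{eq:kernel}
k(x,t,b)=\mathbf 1\{g_b(x)<1-t\}\;p_0(\Phi(x))\,|\det d\Phi_x| .
\end{equation}
This kernel is locally bounded, is positive for $b$ near $x$, and is continuous at $(x,t)$ unless $g_b(x)=1-t$. It remains to show that these exceptional $b$ form a null set. Each is the endpoint of a minimizing geodesic
\[
\sigma\mapsto\exp_x(\sigma\theta),\qquad -st/(1-t)\le\sigma\le s,
\]
whose two endpoints are cut points of each other. Such a geodesic has no minimizing extension, so each direction $\theta$ admits at most one $s$. Polar coordinates finish the proof.
\end{proof}

\subsection{The Shape of the Discontinuity Set}

We now consider two round settings:
\begin{itemize}
\item $M=\R^d$ and $A$ is the unit ball, with the coordinates \eqref{eq:coords};
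\item $M=S^d$ or $\mathbb{RP}^d$ with curvature one, $B$ is not contained in a cut locus, and $(y,r)=(x,(1-t)\diam M)$.
\end{itemize}
Up to scale, the second includes $\mathrm{SO}(3)=\mathbb{RP}^3$. In both settings, the training paths through $(y,r)$ correspond to the points $b\in B$ with $\dist(y,b)\le r$. Write $d_B=\dist(\cdot,B)$. The \emph{medial axis} $\Med(B)$ is the set of points with at least two nearest points in $B$.

\medskip
\noindent\textbf{Theorem 3 (Discontinuities Trace the Medial Axis).} In these settings the following hold.
\begin{enumerate}
\item[(a)] For every optimal field and every $y\notin B$, the point $P=(y,d_B(y))$ lies in $\D$ if and only if $y\in\Med(B)$. On each neighborhood of $P$, every continuous field differs from the optimal one by at least $\frac12\diam V(P)$ in essential supremum.
\item[(b)] In $\R^d$, let the prior density be continuous, radial, nonincreasing and positive in the open ball. Otherwise let it be uniform, and on $\mathbb{RP}^d$ assume that $p_1$ gives no mass to geodesic spheres. Then for $v^*$,
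\[
\D=\{(y,d_B(y)):y\in\Med(B)\},
\]
and each point of $\D$ is a discontinuity in $x$ at fixed $t$.
\item[(c)] In the manifold cases of (b), $\D$ is homotopy equivalent to $M\setminus B$. On $S^d$ with $B\neq S^d$, the group $\widetilde H_j(\D)$ is therefore isomorphic to the reduced \v Cech cohomology of $B$ in degree $d-1-j$.
\end{enumerate}

\begin{proof}
(a) If $y$ has only one nearest point, Lemma 1(b) applies. In general, follow the training path $\gamma$ from $P$ toward a nearest point $b$. At all later times $r=d_B$ along this path and $b$ is the unique nearest point. So $v$ is continuous there with value $\dot\gamma$. If a continuous field $\hat v$ is within $e$ of $v$ almost everywhere near $P$, it follows that $|\hat v(P)-u|\le e$ for every $u\in V(P)$. This gives the bound. Taking $\hat v$ constant in a chart shows that $P\in\D$ when $y\in\Med(B)$.

(b) At fixed $t$, the kernel is proportional to $\kappa(\dist(y,b))$, where $\kappa$ is nonincreasing, positive on $[0,r)$ and zero elsewhere. In the manifold cases this follows from \eqref{eq:kernel}, which gives
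\[
\kappa(\delta)=\Big(\frac{\sin(\delta/(1-t))}{\sin\delta}\Big)^{d-1}\qquad(\delta<r),
\]
and from the fact that $z\cot z$ decreases on $(0,\pi)$. The kernel is continuous in $\R^d$ and on $S^d$. On $\mathbb{RP}^d$ it jumps only at $\delta=r$. By \eqref{eq:ratio}, $v^*$ is continuous wherever $d_B(y)<r$, and (a) identifies $\D$.

Now fix $y\in\Med(B)$ and $r=d_B(y)$. Use normal coordinates $\xi$ at $y$, and put $\hat\xi=\xi/|\xi|$. Let $m(\xi)=\int\kappa(\dist(\xi,b))\,p_1(db)$. Where $m>0$, let $w(\xi)$ be the mean of $\log_\xi b$ under these weights. It suffices to show that $w$ has no limit as $\xi\to0$. Suppose that it has a limit $w_0$.

Let $\theta_b$ be the unit direction from $y$ to $b$. Every $b\in B$ with positive weight satisfies $\dist(\xi,b)<r\le\dist(y,b)$. The first variation formula gives, uniformly over such $b$,
\begin{equation}\label{eq:firstvar}
\hat\xi\cdot\theta_b\ge-O(|\xi|),\qquad\log_\xi b=r\theta_b+O(|\xi|).
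\end{equation}
If $b_1$ is a nearest point and $e\cdot\theta_{b_1}>0$, then $m(se)>0$ for small $s>0$, so \eqref{eq:firstvar} yields $e\cdot w_0\ge0$. Hence $w_0$ is a nonnegative multiple of $\theta_{b_1}$. There are two distinct nearest directions, so $w_0=0$.

On the other hand, fix $b\in B$ and a small value of $|\xi|$. Unless the weight $\kappa(\dist(\xi,b))$ vanishes for all $\hat\xi$, the law of cosines makes it a nondecreasing function of $z=\hat\xi\cdot\theta_b$. By \eqref{eq:firstvar} it vanishes for $z\le-\frac12$. Chebyshev's association inequality, for uniform $\hat\xi$ conditioned on $z>-\frac12$, gives
\[
\int\kappa\,z\,d\hat\xi\ge c_d\int\kappa\,d\hat\xi,\qquad c_d=\mathbb E\big[z\mid z>-\tfrac12\big]>0 .
\]
Integrating over $b$ and over $|\xi|<\epsilon$, we obtain
\[
\int_{|\xi|<\epsilon}m(\xi)\;\hat\xi\cdot w(\xi)\,d\xi\ \ge\ \big(c_dr-O(\epsilon)\big)\int_{|\xi|<\epsilon}m(\xi)\,d\xi .
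\]
The last integral is positive, so this contradicts $w\to0$.

(c) By (b), $\D$ is homeomorphic to $\Med(B)$. A bounded proper open subset of a complete connected Riemannian manifold is homotopy equivalent to the set of its points where the distance to its boundary is not differentiable \cite{albano} (see \cite{lieutier} for $\R^d$). For $M\setminus B$ that set is $\Med(B)$, because $d_B$ stays below the injectivity radius. The last assertion is Alexander duality.
\end{proof}

\noindent\textbf{Remark (Decision Boundaries).} If the data on $S^d$ have $N$ components, part (c) gives $\widetilde H_{d-1}(\D)\cong\mathbb Z^{N-1}$. These cycles are a rigorous form of the decision boundaries proposed in \cite{sha}. In $\R^d$, the limiting velocities toward nearest points $b_1$ and $b_2$ differ by $(b_1-b_2)/(1-t)$, which is the jump predicted there.

\subsection{Consequences for Neural Networks}

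\noindent\textbf{Corollary 2 (Approximation Gaps).} Let $v$ be an optimal field with $\D\ne\emptyset$. Then $v$ is at positive essential supremum distance from the set of all continuous fields. Moreover,
\[
\inf_\theta\mathbb E\,|v_\theta(X_t,t)-v(X_t,t)|^2>0
\]
for every bounded equicontinuous family $\{v_\theta\}$ on $\Sigma$, such as a fixed architecture with continuous activations and bounded weights.

\begin{proof}
Continuous fields that converge to $v$ in essential supremum converge uniformly on $\Sigma$. If the mean squared error tends to zero within the family, the Arzel\`a--Ascoli theorem gives a locally uniformly convergent subsequence. Either way $v$ would have a continuous version.
\end{proof}

Some restriction on the family is needed, since continuous fields are dense in $L^2$. In particular, Corollary 1 of \cite{sha} cannot hold with a constant independent of the model class.

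\section{Worked Examples}

\textbf{Two modes:} Let $A$ be the unit disc and $B=\{(\pm3,0)\}$. Under Theorem 3(b), $\D$ is the curve $x_1=0$, $x_2^2+9t^2=(1-t)^2$. The jump has size $6/(1-t)$. The curve ends at $t=1/4$, when the support splits in two.

\textbf{A perfectly matched prior:} Let $p_0=p_1$ be supported on the two discs of radius $\frac12$ about $(\pm3,0)$. At time $t$ the support consists of four such discs, centered at $(\pm3,0)$ and $(\pm3(1-2t),0)$. The moving discs first meet at the origin at $t=5/12$. Just before that, their leading points each lie on a single training path, with velocities $(\pm6,0)$. The zero field transports $p_0$ to $p_1$, yet every optimal field has a jump of size $12$.

\textbf{One mode of rotations:} Let the prior be uniform on $\mathrm{SO}(3)$ and the target be uniform on a ball of radius $\beta<\pi/2$ about the identity, in the metric of curvature one. Then $\D$ is the projective plane of all half-turns, at the single time $t=2\beta/\pi$.

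\section{Discussion}

\subsection{Possible Remedies}

\textbf{Full support:} A Gaussian prior avoids the obstruction in $\R^d$. On a closed manifold, no positive continuous prior avoids it. By Theorem 2, however, mixing any positive amount of the uniform law into an absolutely continuous target makes $v^*$ continuous.

\textbf{Matched priors and other losses:} Corollary 1 rules out both for smooth compact supports, within the family of losses \eqref{eq:loss}.

\subsection{Related Work}

The closest Euclidean work is by Mena, Kuchibhotla and Wasserman \cite{mena}. They study rectified flow on a common convex support and extend the field continuously to the boundary when that support is strictly convex. They also exhibit discontinuities at $t\in\{0,1\}$, and remark that their proofs rely on convexity. Corollary 1 shows that, for smooth domains, convexity is necessary for continuity even away from the endpoints.

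On compact manifolds, Guan, Balasubramanian and Ma \cite{guan} prove sampling rates assuming that $v^*$ is $C^2$ on $M\times[0,1)$. They verify this on spheres of dimension at least four for smooth positive target densities. Theorem 2 shows that, with a positive continuous prior density, the assumption fails on every closed manifold for every absolutely continuous target without full support.

Cornish et al.\ \cite{cornish} show that a topological mismatch forces normalizing flows to have diverging bi-Lipschitz constants. That obstruction disappears when $p_0=p_1$, whereas ours does not. Tsimpos, Sharp and Marzouk \cite{tsimpos} find obstructions to one-step flows for disconnected targets. For Gaussian priors, Wan et al.\ \cite{wan} relate the denoiser to the nearest point projection as $t\to1$, so there the medial axis enters at the final time.

Geometrically, Theorem 1 descends from the Bunt--Motzkin theorem that closed sets with unique nearest points are convex \cite{motzkin}. Case (c), and the idea of prolonging a ray by continuity of the projection, adapt classical arguments for Chebyshev sets \cite{klee,vlasov}. The additional ingredient is the localization in Lemma 2. It replaces the unit ball of a norm by an arbitrary smooth domain, and it needs only a continuous average of the contact points.

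\subsection{Optimal Transport Couplings}

Sha \cite{sha} also asks whether optimal transport couplings \cite{tong} remove the discontinuity. In $\R^d$ the exact quadratic optimal plan does, because its segments never meet at intermediate times \cite{mccann}. The velocity is then single valued with closed graph, hence continuous on its support.

Minibatch optimal transport behaves differently. With batch size $N$, the law $\pi_N$ of a randomly chosen matched pair satisfies
\[
p_0(E)^N p_1(F)^N\le\pi_N(E\times F),\qquad\pi_N\le N\,p_0\otimes p_1 .
\]
The first bound comes from the event that both batches lie entirely in $E$ and $F$, and the second from summing over all $N^2$ pairs. So $\pi_N$ is one of our couplings. The discontinuities of Theorems 1, 2 and 3(a) persist for every finite $N$, and in Theorem 3(a) neither their locations nor the error bound depends on $N$.

\section{Conclusion}

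With bounded priors, the optimal field of flow matching can be discontinuous at intermediate times, even when prior and target have the same topology. The cause is nonconvexity of either smooth support in $\R^d$, or any gap in the support of an absolutely continuous target on a closed manifold. On spheres and on SO(3), the topology of the data's complement determines that of the discontinuity set.

\subsection{Open Questions}

\textbf{Rough targets:} Theorem 1 leaves open the case of a nonconvex prior in an exceptional orientation, paired with a connected target of zero reach.

\textbf{Fixed times:} We proved discontinuity at fixed $t$ only in Theorem 3(b). We do not know whether it holds throughout Theorems 1 and 2.

\textbf{Quantitative effects:} The discontinuities in Theorem 3(b) lie on the edge of the support and carry no mass, so they do not by themselves make sampling fail. It remains to find the rate at which the mean squared gap of Corollary 2 closes as the network's Lipschitz constant grows.

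\end{document}
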